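\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A Polynomial-Time Approximation Scheme for the\\ Stochastic Appointment Sequencing Problem with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with independent random durations are to be put in order and given appointment times on one server. The $l_2$-type objective is the expected sum of squared idle times and squared delays. It is not convex in the appointment times, and Jafarnia-Jahromi and Jain showed that no index yields its optimal sequence. We show that the joint problem can nevertheless be solved to any fixed accuracy in polynomial time. For every fixed $\delta>0$ and fixed positive weights on squared idle time and squared delay, a deterministic polynomial-time algorithm returns a sequence and appointment times whose cost is at most $1+\delta$ times the optimum. The durations may have arbitrary, mutually different distributions of finite support, given explicitly. No condition on their shapes, tails or stochastic ordering is needed. The exponent of the running time grows very quickly as $\delta$ decreases.
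\end{abstract}

\section{Introduction}

An operating room or a clinic must announce its start times before it knows how long each job will take. The planner decides both who goes first and how much time each job is given. The second decision is fairly well understood. Finding provably good orders is among the main open problems of the area \cite{KMO}.

\noindent\textit{Problem Statement:} There are $n$ jobs whose durations are independent and have known distributions. A job starts at its appointment time, or when its predecessor ends if that is later. We seek the order and the appointment times that minimize the expected penalty for idle time and delay. Following \cite{JJ}, we call the choice of times for a given order the \emph{scheduling} problem, and the joint choice the \emph{sequencing} problem.

The usual proposal is to sort the jobs by an index, most often the variance. Jafarnia-Jahromi and Jain \cite{JJ} proved that, for the quadratic penalty, variance is the only index that could be optimal, and that it is not optimal. They left room for policies of other kinds. This leads to the question: \textit{Is there an efficient rule that sequences arbitrary jobs nearly optimally?}

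We answer it affirmatively for the quadratic penalty. The difficulty lies in rare long overruns. An overrun of size $x$ with probability $x^{-2}$ adds about one to a job's variance. If every slot has one spare unit of time, it delays about $x$ later jobs, at an expected cost of order $x$. A job may have overruns of many sizes, so its cost depends on the spare time placed after it at every distance. Our algorithm accounts for all these distances at once.

The paper makes the following contributions, all for independent durations and quadratic penalties with fixed positive weights.
\begin{itemize}
\item The sequencing problem has a polynomial-time approximation scheme (PTAS) for arbitrary explicitly given distributions of finite support (Theorem \ref{thm:main}).
\item Up to a factor arbitrarily close to one, the problem reduces to arranging blocks of constantly many jobs, each of which pays separately for the delay it passes on (Propositions \ref{prop:cut}, \ref{prop:sort} and \ref{prop:schedule}).
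\item A nearly optimal arrangement of blocks can be found by guessing $O(\log n)$ bits and solving a linear program (Propositions \ref{prop:lp} and \ref{prop:round}).
\end{itemize}

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:form} states the model and the theorem. Section \ref{sec:seq} constructs the sequence and Section \ref{sec:sch} the appointment times. Section \ref{sec:con} concludes.

\section{Literature Review}\label{sec:lit}

\paragraph*{Sequencing.}
Least variance first (LVF) is optimal for two jobs under distributional assumptions \cite{Weiss,Gupta}, and it does well on surgical data \cite{DVV}. Kemper, Klaassen and Mandjes \cite{KKM} proved it optimal within a scale family when each appointment is set without regard to later jobs. It is not optimal in general \cite{Kong}, and no other index is optimal for the linear or the quadratic penalty \cite{JJ}. Variants of the problem are NP-hard \cite{Kong,MS}.

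The closest work is that of de Kemp, Mandjes and Olver \cite{KMO}, who introduced approximation ratios for this stochastic model. They consider linear penalties and prove constant ratios for LVF under assumptions that include a dilation ordering of the durations. They also show that its ratio is unbounded without such assumptions. An approximation scheme is known for a robust model in which each duration is only known to lie in an interval and idle costs are equal \cite{MSS}; see \cite{SU} for unequal costs. We know of no earlier approximation scheme for stochastic sequencing that covers arbitrary independent durations.

\paragraph*{Scheduling.}
For a fixed order and linear penalties, the appointment times can be found by stochastic programming \cite{DG}, by discrete convex optimization \cite{BQ} or by sampling \cite{BLQ}. These methods use convexity, which fails for the quadratic penalty \cite[Appendix A]{JJ}.

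Several of our tools are borrowed. Randomly shifted cuts come from Hochbaum and Maass \cite{HM}, and rounding to types followed by a configuration program comes from bin packing \cite{FL}. The pigeonhole argument over rapidly growing scales follows the strong regularity lemma \cite{AFKS}. Lemma \ref{lem:restart}(ii) is the last-come-first-served decomposition of workload, familiar in queueing theory.

\section{Problem Formulation}\label{sec:form}

Let $X_1,\dots,X_n$ be independent and nonnegative. Each is given by a finite list of rational values and probabilities. For an order $\sigma$ and appointment times $0=s_1\le\dots\le s_n$, the end times are $E_{\sigma(1)}=X_{\sigma(1)}$ and $E_{\sigma(i)}=\max(E_{\sigma(i-1)},s_i)+X_{\sigma(i)}$. The cost is
\[
c^\sigma(\mathbf s)=\sum_{i=2}^n\E\,g(E_{\sigma(i-1)}-s_i),\qquad g(t)=\beta\,(t)_+^2+\alpha\,(-t)_+^2 ,
\]
where $(t)_+=\max(t,0)$. The $l_2$-type objective of \cite{JJ} is the case $\alpha=\beta=1$. Let $\OPT$ be the minimum over $\sigma$ and $\mathbf s$, which is attained \cite{JJ}.

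\begin{thm}\label{thm:main}
Fix rationals $\alpha,\beta,\delta>0$. There is a deterministic algorithm that, given the distributions of $X_1,\dots,X_n$ as above, returns $\sigma$ and $\mathbf s$ with $c^\sigma(\mathbf s)\le(1+\delta)\OPT$, in time polynomial in the length of the input.
\end{thm}

Scale $g$ so that $\alpha,\beta\ge1$. We prove a ratio $1+O(\eps)$, where $1/\eps$ is a sufficiently large power of two. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. The word ``constant'' and the symbol $O_\eps(\cdot)$ also allow dependence on $\eps$.

\paragraph*{Slacks.}
Number the jobs in service order and put $Y_i=X_i-\E X_i$. The \emph{slack} of job $i$ is $e_i=s_{i+1}-s_i-\E X_i$. Delays and idle times satisfy
\begin{equation}\label{eq:lindley}
W_1=0,\qquad W_{i+1}=(W_i+Y_i-e_i)_+,\qquad I_i=(e_i-W_i-Y_i)_+,
\end{equation}
and the cost is $\sum_{i<n}(\alpha\E I_i^2+\beta\E W_{i+1}^2)$. We allow all real slacks. If the resulting times $s_i$ are not monotone, replacing them by their running maximum preserves the start times and can only lower the cost.

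The last job does not affect the cost. The algorithm tries every choice of it, so we set aside the last job of an optimal solution. Let $S$ be the total variance of the others. With $d_i^2=\E(W_i+Y_i-e_i)^2$ and $d_0=0$, we have
\begin{equation}\label{eq:d}
\Var Y_i\le d_i^2,\qquad \E I_i^2+\E W_{i+1}^2=d_i^2,\qquad |e_i|\le d_{i-1}+d_i .
\end{equation}
Hence $\OPT\ge S$. Zero slacks and Doob's inequality give $\OPT=O(nS)$. We may therefore assume $S>0$.

\paragraph*{Constants.}
Put
\[
K=2^{\eps^{-8}},\qquad \Lambda=4K/\eps,\qquad M=2^{\Lambda^2},\qquad \Gamma=\Lambda/\eps,\qquad \rho=\eps^2/\Gamma .
\]
Let $L_1=\Gamma^{10}$, $H_j=L_j^3$ and $L_{j+1}=2H_j$ for $j\le1/\rho$. The block size $H$ will be one of the $H_j$, and we write $V=\OPT/H$.

\begin{defn}
A \emph{block} $B$ is an ordered list of jobs, each with a slack. Run \eqref{eq:lindley} on $B$ alone. Let $c(B)=\sum_{i\le|B|}(\alpha\E I_i^2+\beta\E W_{i+1}^2)$, let $O_B=W_{|B|+1}$ be the \emph{overflow}, and let $J_B$ be the total idle time. Define
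\[
a(B)=\frac{\E J_B}{H},\qquad \phi_B(x)=\beta\,\E(O_B-Hx)_+^2,\qquad b(B)^2=\frac{c(B)}{H}+\Gamma\phi_B(0).
\]
For a single job we write $\phi_i(x)=\beta\,\E(Y_i-Hx)_+^2$.
\end{defn}

By Cauchy--Schwarz, $a(B)\le2b(B)$ when $|B|\le2H$.

Blocks are numbered \emph{backward}: they are served in the order $B_N,\dots,B_1$, followed by a \emph{closing block} $B_0$ of at most $3H$ jobs. Each $B_k$ with $k\ge1$ has an \emph{allowance} $u_k\ge0$, and is counted on to absorb a delay of $Hu_k$. With $u_j=0$ for $j\le0$, put
\[
A_k(r)=u_{k-1}+\dots+u_{k-r},\qquad
\Psi=\sum_{k=1}^N\Big[b(B_k)^2+\sum_{r=1}^{k-1}\phi_{B_k}(A_k(r))\Big].
\]
The inner sum is the \emph{tail cost} of $B_k$.

\begin{defn}
A \emph{plan} consists of nonempty blocks $B_N,\dots,B_1$ of at most $(1+\eps)H$ jobs each, \emph{grades} $\theta_1\ge\dots\ge\theta_N>0$, and allowances $u_k\ge\theta_k$. Both $\E O_{B_k}^2$ and the total variance of $B_k$ must be at most $(\eps H\theta_k)^2$. Its \emph{padding} is
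\[
\Pi=\sum_{k=1}^N\frac{H}{|B_k|}\Big[\theta_k^2+(u_k-a(B_k))_+^2\Big].
\]
\end{defn}

Comparison with an integral shows that, for nonincreasing $f\ge0$ and $\gamma\ge1$,
\begin{equation}\label{eq:stretch}
\sum_{1\le r\le\gamma(h+1)}f(r)\le\gamma\Big[f(0)+\sum_{r=1}^hf(\gamma r)\Big].
\end{equation}
We also need the following facts about \eqref{eq:lindley}. Write $\|I\|^2=\sum_i\E I_i^2$. All lemmas are proved in Appendix \ref{app:proofs}.

\begin{lem}\label{lem:restart}
Cut a block $B$, of any length, into consecutive pieces. Let $Z_P$ be the delay of the first job of piece $P$.
\begin{itemize}
\item[(i)] Let $I^0$ be the idle times when each piece is run alone. Then $I_i^0\ge I_i$, $\sum_{i\in P}(I^0_i-I_i)\le Z_P$, and $\|I^0\|\le\|I\|+2(\sum_P\E Z_P^2)^{1/2}$.
\item[(ii)] The delay after job $l$ equals the delay after it when its piece is run alone, plus $\sum_P(O_P-T_{P,l})_+$. The sum is over earlier pieces, and $T_{P,l}$ is the total idle time, up to and including that after job $l$, of the system started empty just after $P$. It is independent of $O_P$.
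\item[(iii)] Adding $\pi_i\ge0$ to the slacks raises $\alpha\|I\|^2$ by at most $O(\eps)c(B)+O(\eps^{-5})\sum_i\pi_i^2$.
\end{itemize}
\end{lem}

\section{Sequencing Problem}\label{sec:seq}

In this section we compute a closing block and a plan for which $c(B_0)+H\Psi$ is at most about $\OPT$ and $\Pi$ is negligible.

\subsection{Cutting an optimal solution into blocks}

\begin{prop}\label{prop:cut}
For some $H=H_j$, the jobs can be divided into a closing block $B_0$ and blocks $B_N,\dots,B_1$ of between $H$ and $(1+\eps)H$ jobs, such that the value $\Psi_0$ of $\Psi$ at $u_k=a(B_k)$ satisfies $c(B_0)+H\Psi_0\le(1+O(\eps))\OPT$.
\end{prop}

\begin{proof}
Take an optimal solution. Let $W_i^{[l]}$ be the delay of job $i$ if the system is started empty at job $\max(1,i-l)$. It increases with $l$, and $Q(l)=\sum_i\E(W_i^{[l]})^2\le\OPT$. So some $j$ has $Q(L_{j+1})-Q(L_j)\le\rho\,\OPT$. With $L=L_j$ and $H=H_j$, this gives
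\begin{equation}\label{eq:mid}
\sum_i\E\big(W_i^{[2H]}-W_i^{[L]}\big)^2\le\rho\,\OPT .
\end{equation}

For $2\le i\le n-L/\rho$ put $t_i=d_{i-1}+\dots+d_{i+L/\rho-1}$, so that $\sum t_i^2\le(L/\rho+1)^2\OPT$. Cut before every job in one residue class modulo $L$. The piece $P$ that ends just before job $i$ has overflow $W_i^{[L]}$. By Lemma \ref{lem:restart}(i), $\E T_{P,l}\le t_i$ for each of the next $L/\rho$ jobs $l$. Lemma \ref{lem:restart}(ii) and Jensen's inequality now bound $(L/\rho)\sum_i\E(W_i^{[L]}-t_i)_+^2$, summed over this class, by $\OPT$. Adding the $L$ classes and using \eqref{eq:mid},
\begin{equation}\label{eq:spike}
\sum_i\E\big(W_i^{[2H]}-t_i\big)_+^2\le4\rho\,\OPT .
\end{equation}

Now cut off blocks from the start, with independent lengths uniform on $\{H,\dots,(1+\eps)H\}$, until at most $3H$ jobs remain. These form $B_0$. Every cut is followed by at least $H\ge L/\rho$ jobs. At a cut before job $i$, add $t_i$ to the slack of job $i-1$. The block ending there then has overflow at most $(W_i^{[2H]}-t_i)_+$.

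A given place is cut with probability at most $1/(\eps H)$, because at most one cut or starting point lies between $H$ and $(1+\eps)H$ places before it. By \eqref{eq:spike}, $H=L^3$ and Markov's inequality, some outcome has
\[
\sum_{\text{cuts }i}(\E W_i^2+t_i^2)=O(\eps^2)\OPT,\qquad H\Gamma\sum_{k\ge1}\phi_{B_k}(0)=O(\eps)\OPT .
\]
By Lemma \ref{lem:restart}(i), the idle cost of the blocks exceeds the original idle cost by $O(\eps)\OPT$.

For the delays, apply Lemma \ref{lem:restart}(ii) to the original slacks. Each of the at least $H$ jobs $l$ of $B_{k-r}$, for $1\le r<k$, has $\E T_{B_k,l}\le HA_k(r)$. By Jensen's inequality, the original delay cost is at least the delay cost of the blocks run alone plus $H$ times their tail costs. Here we used that the added slacks only reduce delays and increase idle times. Adding the bounds proves the claim.
\end{proof}

\subsection{Sorting the blocks by scale}

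Although jobs cannot be sorted by an index, blocks can be sorted coarsely at little cost.

\begin{prop}\label{prop:sort}
The blocks $B_N,\dots,B_1$ of Proposition \ref{prop:cut} can be reordered and given grades $\theta_1\ge\dots\ge\theta_N$ and new allowances as follows. The grades are powers of two with $S/(HK^2n)\le\theta_k^2\le nS$. Moreover $2b(B_k)\le K\theta_k$, $\theta_k\le u_k\le3K\theta_k$, and
\begin{align}
&\sum_k\big[\theta_k^2+(u_k-a(B_k))^2\big]=O(\eps^7V),\label{eq:s1}\\
&\sum_k\Big[b(B_k)^2+\sum_{1\le r\le(1+\eps)k}\phi_{B_k}\big(\min\{K\theta_kr,A_k(r)\}\big)\Big]\le\Psi_0+O(\eps V),\label{eq:s2}\\
&\sum_k\sum_{1\le r\le2k}\phi_{B_k}(\theta_kr)=O(KV).\label{eq:s3}
\end{align}
\end{prop}

\begin{proof}
In this proof $k$ and $A^0_k$ refer to the old order and allowances. Let
\[
\ell_k=\max\Big\{2b(B_k),\ \max_rA^0_k(r)/r,\ \sqrt{V/n}\Big\}.
\]
The maximal inequality (Theorem \ref{thm:hl}) gives $\sum\ell_k^2=O(V)$. Take thresholds $\vartheta=2^jK^m$, $m\in\mathbb Z$, with one $j$ chosen uniformly from $\{1,\dots,\log_2K\}$. Define the nested sets
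\[
\mathcal U_\vartheta=\{k:\ell_k>\vartheta\}\cup\{k:k\le N_\vartheta/\eps\},\qquad N_\vartheta=\#\{k:\ell_k>\vartheta\}.
\]
The squares of the thresholds below $\ell_k$ have expected sum $O(\ell_k^2/\log_2K)$. So we can fix $j$ with
\begin{equation}\label{eq:U}
\sum_\vartheta\vartheta^2|\mathcal U_\vartheta|=O\big(V/(\eps\log_2K)\big)=O(\eps^7V).
\end{equation}
The grade of block $k$ is the largest $\vartheta$ with $k\in\mathcal U_\vartheta$. It is at least $\ell_k/K$ and at most $\max_i\ell_i$, which gives the stated range. Serve the blocks by increasing grade, keeping the old order within a grade.

For each grade $\theta$, scan the old service order with a counter that starts at zero. A block of higher grade raises the counter by one. A block of grade $\theta$ that finds it positive is \emph{marked} and lowers it by one. A block $B$ of grade $\theta$ gets allowance $a(B)+\theta$, plus $K\theta$ if it is marked. At most $|\mathcal U_{K\theta}|$ blocks of grade $\theta$ are marked, so \eqref{eq:U} gives \eqref{eq:s1}.

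Let block $k$ have grade $\theta$ and new number $k'$. Since $k>N_{K\theta}/\eps$, every block that moves from before it to after it has $\ell_i>K\theta$. There are fewer than $\eps k$ such blocks, so $k'\le(1+\eps)k$. We claim that
\begin{equation}\label{eq:dom}
\min\{K\theta r,A_{k'}(r)\}\ge A^0_k(r)\qquad\text{for }r<h:=\min(k,k').
\end{equation}
The first term is at least $A^0_k(r)$ because $\ell_k\le K\theta$. For the second, suppose that $m$ of the $r$ old successors have higher grade. Each run of these directly follows a block with $\ell_i\le K\theta$, so their old allowances total at most $mK\theta$. Each successor of lower grade had allowance at most $\theta$.

The $r$ new successors are the old ones of grade $\theta$, followed by at least $m$ others. If one of those others has grade $\theta$ and is unmarked, the counter had returned to zero, so at least $m$ new successors are marked. Otherwise all those others are marked or have higher grade. Thus, beyond the old allowances of the retained successors, at least $m$ new successors supply $K\theta$ each and the rest supply $\theta$ each. This proves \eqref{eq:dom}.

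In \eqref{eq:s2} the block has at most $3\eps h+1$ further terms, each at most $\phi(A^0_k(h-1))$. They total at most $2\phi(0)$ plus $3\eps$ times its old tail cost. Since $\phi(0)\le b^2/\Gamma$, \eqref{eq:s2} follows. Finally, \eqref{eq:s3} follows from \eqref{eq:stretch} with $\gamma=K$ and from $A^0_k(r)\le K\theta r$.
\end{proof}

\subsection{Block templates}

Call a block \emph{$\theta$-bounded} if it has at most $2H$ jobs and all its standard deviations and absolute slacks are at most $H\theta$. By \eqref{eq:d}, each $B_k$ in Proposition \ref{prop:sort} is $\theta_k$-bounded. The next lemmas show that the distant part of the tail cost is additive over jobs, and that the rest depends on constantly many features of the block.

\begin{lem}\label{lem:linear}
There is a constant $R$ such that, for every $\theta$-bounded block $B$, every $h$ and all $x_r\ge0$, with sums over $R<r\le h$,
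\begin{align*}
\sum_r\sum_{i\in B}\phi_i(x_r+\theta r)&\le(1+\eps)\sum_r\phi_B(x_r)+\theta^2,\\
\sum_r\phi_B(x_r+\theta r)&\le(1+\eps)\sum_r\sum_{i\in B}\phi_i(x_r)+\theta^2 .
\end{align*}
\end{lem}

\begin{lem}\label{lem:types}
There is a rational constant $\upsilon>0$ with the following property. Given $\theta$, the jobs of standard deviation at most $H\theta$ can be divided in polynomial time into a constant number of types. If two $\theta$-bounded blocks have the same list of types, and corresponding slacks differ by at most $\upsilon\theta$, then their values of $a$ differ by at most $\theta$, of $b^2$ by at most $\theta^2$, and of $\phi(x)$, for $0\le x\le KR\theta$, by at most $\theta^2/R$.
\end{lem}

Choose one representative job of each type. A \emph{template} of grade $\theta$ is a $\theta$-bounded block $\tau$ of between $H$ and $(1+\eps)H$ independent copies of representatives, with slacks in $\upsilon\theta\mathbb Z$ and $b(\tau)\le K\theta$. The number of templates of one grade is at most a constant $\nu$. Their values of $a$, $b^2$ and $\phi$ can be computed exactly in polynomial time, by listing all outcomes.

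\subsection{A linear program}\label{sec:lp}

It remains to describe the allowances at all distances. We use a tree over the positions $1,\dots,N$ in which, along any branch, the average allowance changes appreciably only a constant number of times.

Put $q=40MK^4$. Let $\eta>0$ be a small constant, fixed in the proof of Proposition \ref{prop:round} in terms of the constants defined so far. For an integer $D\ge1$ let $\omega=(3Kq)^{M^D}$, and choose $G=G(D)$ so large that
\begin{equation}\label{eq:G}
2(\nu+1)\omega\le\eta2^G,\qquad \nu q\big((t+1)\omega M^D\big)^q\le\eta2^t\quad\text{for all }t\ge G .
\end{equation}
The depth $D$ will be one of the first $q^2K^2$ terms of the sequence $D_1=1$, $D_{j+1}=D_j+G(D_j)$.

\paragraph*{Cells and segments.}
A \emph{grid} has sizes $w_0=1$, $w_1\in\{2,4,8,\dots,M\}$ and $w_{t+1}=Mw_t$ for $t\ge1$. It also has an integer offset $o$, taken modulo the first $w_t$ above $Mn$. Its \emph{cells} of height $t$ are the integer intervals $o+(jw_t,(j+1)w_t]$. They form a tree under inclusion.

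The \emph{segments} are the maximal cells $C\subseteq[1,N]$ with $|C|\le\max(1,\eps\min C)$. The parent of a segment of height $t$ either contains $N+1$ or has minimum below $w_{t+1}/\eps$. So there are $O(M/\eps)$ segments of each height, and $O_\eps(\log n)$ in all. Each segment has one grade $\theta$ and a horizon $h=\max C-1$. Below, $\theta$ and $h$ refer to the segment under discussion.

\paragraph*{Words and classes.}
A \emph{word} of height $t$ is a labelling of a cell of height $t$, taken up to translation. The subcells of height $\max(t-D,0)$ are its \emph{feet}. Each foot is labelled by a multiple of $\theta/q$ in $[\theta,3K\theta]$. Each higher cell of the word is labelled by the average over its feet. There are at most $\omega$ words of each height. We write $|v|$ for the size of a word $v$ and $\mu_v$ for the label of its top cell.

A foot of height less than $G$ is \emph{flat}, and all its subcells inherit its label. Any other foot is a \emph{region}. A region of height $t$ and label $\mu$ is to be tiled by \emph{admissible} words, meaning words of height at most $t-G$ and label at least $\mu-2\theta$.

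Each segment carries a \emph{root word}. A \emph{class} is a list: a segment, a foot of its root word, an admissible word in that foot, a foot of that word, and so on. It has at most $q$ words and ends with a foot, and all its earlier feet are regions. We write $|\kappa|$ and $\mu_\kappa$ for the size and label of the last foot of class $\kappa$. We call $\kappa$ a flat class or a region class accordingly.

A segment is \emph{small} if its height is less than $D+G$. Then the feet of its root word are flat. In a \emph{large} segment they are all regions.

\paragraph*{Nominal allowances.}
Call $r$ \emph{regular at height $t$} if $\Lambda w_t\le r\le w_{t+1}/\Lambda$. For a position $k$ of flat class $\kappa$ and such an $r$, let $C$ be the cell of height $t+1$ containing $k$. Define $\Sigma_\kappa(r)$ as follows, where ``follow'' refers to the service order.
\begin{itemize}
\item[(a)] Suppose $C$ lies in a segment. Take the $\lceil r/w_t\rceil$ children of $C$ that follow the child containing $k$, \emph{cyclically}, and add up label times size. If $C$ lies in a region of $\kappa$, strictly above the next word of $\kappa$, use the label of that region for every child.
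\item[(b)] Otherwise take the segments that follow the segment of $k$, until their total size reaches $r$ or none remain. If each has size at most $w_t$, add up root label times size.
\end{itemize}
In all other cases, including $r$ not regular, let $\Sigma_\kappa(r)=0$. This number depends on $k$ only through $\kappa$. Put
\[
\hat A_\kappa(r)=\min\{K\theta r,\ \Sigma_\kappa(r)+3\theta r\}.
\]

\paragraph*{The program.}
A \emph{guess} specifies $N$, $D$, the grid, a grade and a root word for each segment, and a template for each position of each small segment. The grades must be monotone powers of two in the range of Proposition \ref{prop:sort}. That range has $O_\eps(\log n)$ values, and there are $O_\eps(\log n)$ segments, each with constantly many further choices. So there are $n^{O_\eps(1)}$ guesses.

Given a guess and $B_0$, the program has three kinds of nonnegative variables.
\begin{itemize}
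\item $z_{\kappa v}$ counts copies of the admissible word $v$ in regions of class $\kappa$, if $\kappa$ has fewer than $q$ words. We put $z_{\kappa'}=z_{\kappa v}$ for each class $\kappa'$ that extends $\kappa$ by $v$ and one of its feet, and $z_{\kappa'}=1$ for feet of root words.
\item $y_{\kappa\tau}$ counts blocks of template $\tau$ at positions of flat class $\kappa$. In small segments it is fixed by the guess.
\item $x_{i\kappa\tau j}$ assigns job $i\notin B_0$ to place $j$ of such a block, if it has the right type.
\end{itemize}
The constraints are
\begin{align}
&\sum_vz_{\kappa v}|v|=z_\kappa|\kappa|,\quad \sum_vz_{\kappa v}|v|\mu_v\ge z_\kappa|\kappa|(\mu_\kappa-\theta/q)&&\text{for region classes},\label{eq:region}\\
&\sum_\tau y_{\kappa\tau}=z_\kappa|\kappa|,\quad \sum_ix_{i\kappa\tau j}=y_{\kappa\tau}&&\text{for flat classes},\notag\\
&\sum_{\kappa,\tau,j}x_{i\kappa\tau j}=1&&\text{for jobs }i\notin B_0.\notag
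\end{align}
We minimize $\LP=\Psi'+\eps^{-6}\Pi'$, where
\begin{align*}
\Psi'&=\sum y_{\kappa\tau}\Big[b(\tau)^2+\sum_{r=1}^{\min(R,h)}\phi_\tau(\hat A_\kappa(r))\Big]+\sum x_{i\kappa\tau j}\sum_{R<r\le h}\phi_i(\hat A_\kappa(r)+\theta r),\\
\Pi'&=\sum y_{\kappa\tau}\big[\theta^2+(\mu_\kappa-a(\tau))_+^2\big].
\end{align*}
There are polylogarithmically many classes, so the program has polynomial size.

\begin{prop}\label{prop:lp}
With $H$ and $B_0$ as in Proposition \ref{prop:cut}, some guess has $\LP\le\Psi_0+O(\eps V)$.
\end{prop}

\begin{proof}
Start from the arrangement of Proposition \ref{prop:sort}.

\emph{Step 1: the grid.} Call $(k,r)$ \emph{resolved} if $r$ is regular at some height $t$ and $[k-3r,k]$ lies in one cell of height $t+1$. Choose $\log_2w_1$ and the offset uniformly. A pair with $\Lambda\le r\le2k$ is unresolved with probability at most $(2\log_2\Lambda+1)/\Lambda^2+3/\Lambda=O(\eps/K)$. Also $\Lambda\phi_B(0)\le\eps b(B)^2$. By \eqref{eq:s3}, we can fix a grid with
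\begin{equation}\label{eq:unres}
\sum_{(k,r)\text{ unresolved},\ r\le2k}\phi_{B_k}(\theta_kr)=O(\eps V).
\end{equation}
Raise every grade to the largest in its segment, and raise $u_k$ to the new grade if necessary. Position $k$ receives the grade of a position at least $k/2$, so $\sum\theta_k^2$ at most doubles. Thus \eqref{eq:unres} and the conclusions of Proposition \ref{prop:sort} persist.

\emph{Step 2: active cells.} Within a segment, the \emph{mean} of a cell is its average allowance. The segment has its own mean as its \emph{reference}. A child inherits its parent's reference if its mean is within $\theta/2$ of it. Otherwise it resets the reference to its own mean. A cell is \emph{active} if it is the segment, a single position, or the parent of a resetting child.

Along the branch to a uniformly random position, the means form a martingale in $[0,3K\theta]$. Its increments between resets are orthogonal, so the expected number of resets is at most $36K^2$. From the parent of a resetting child, a reset follows with probability at least $1/M$. Hence a branch has at most $2+36MK^2$ active cells in expectation.

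Call the $(q-1)$th active cell of a branch \emph{saturated}. By Markov's inequality, saturated cells cover at most a fraction $K^{-2}$ of each segment. Declare all cells strictly inside a saturated cell inactive, except single positions. Every branch now has at most $q$ active cells.

A position is \emph{awkward} for $D$ if the heights of two of its active cells differ by a number in $[D,D+G(D))$. It is awkward for at most $q^2$ of the candidate depths. Give position $k$ the weight $\eps^{-7}\theta_k^2+K^{-1}\sum_{r\le2k}\phi_{B_k}(\theta_kr)$. The total weight is $O(V)$. So we can fix $D$ for which the awkward positions have weight $O(V/K^2)$.

\emph{Step 3: words.} Place a word on each segment, and continue recursively as follows. A foot gets label $3K\theta$ if it lies in a saturated cell or is flat of positive height. Any other foot gets its mean, rounded up to a multiple of $\theta/q$. Tile each region by its maximal active cells. Those at least $G$ levels below the region become words. The others are broken into single positions, each a word of label $3K\theta$.

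Positions in broken cells, and in flat feet of positive height, are awkward. Every label is at least the mean of its cell. A region inside a saturated cell has only labels $3K\theta$. In any other region, the cells from the region down to its maximal active cells share one reference, so their means differ by at most $\theta$. It follows that all words are admissible and that \eqref{eq:region} holds. Each branch meets at most $q$ words.

Assign to each block the template with its types and with its slacks rounded toward zero. This is a template by Lemma \ref{lem:types}, since $2b(B_k)\le K\theta_k$. We now have a guess and an integer solution of its program.

\emph{Step 4: the value.} A position that is neither awkward nor in a saturated cell has label at most $u_k+\theta$. The others have label at most $3K\theta$, and their squared grades total $O(\eps^7V/K^2)$. By \eqref{eq:s1} and Lemma \ref{lem:types}, $\Pi'=O(\eps^7V)$.

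Let $k$ have class $\kappa$ and not be awkward, and let $(k,r)$ be resolved. In case (a) no wrapping occurs. In case (b) every segment taken is a proper subcell of $C$, so it has size at most $w_t$. In both cases the cells taken cover the next $r$ positions, except for fewer than $w_t$ in the child or segment containing $k$. Those have total allowance at most $3K\theta w_t\le\theta r$. The labels used fall short of the means only within a region in case (a), and there by at most $\theta$ on at most $2r$ positions. Hence
\[
\hat A_\kappa(r)\ge\min\{K\theta r,A_k(r)\}.
\]
For all other pairs we use $\hat A_\kappa(r)\ge\theta r$. By \eqref{eq:unres} and Step 2 they contribute $O(\eps V)$. Since $h\le(1+\eps)k$, \eqref{eq:s2} gives
\[
\sum_k\Big[b(B_k)^2+\sum_{r=1}^h\phi_{B_k}(\hat A_\kappa(r))\Big]\le\Psi_0+O(\eps V).
\]
By Lemmas \ref{lem:linear} and \ref{lem:types}, $\Psi'$ is at most $1+\eps$ times the left side, plus $3\sum\theta_k^2$.
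\end{proof}

\subsection{Rounding}

\begin{prop}\label{prop:round}
From a feasible rational solution for any guess, one can compute in polynomial time a plan for the jobs outside $B_0$ with $\Psi\le(1+O(\eps))\Psi'+O(\Pi')$ and $\Pi=O(\Pi')$.
\end{prop}

\begin{proof}
Note that $\Pi'\ge\sum_C\theta^2|C|$, summed over segments. We take $\eta\le\eps/(4qKH)$, and reduce it further in Step 2.

\emph{Step 1: positions.} Build each large segment from the top. In each region of class $\kappa$, place $\lceil(1-\eta)z_{\kappa v}/z_\kappa\rceil+\nu$ copies of every word with $z_{\kappa v}>0$. They fit, by \eqref{eq:region} and the first part of \eqref{eq:G}. Laid out by decreasing size, they occupy cells. Fill the rest of the region with single positions of label $3K\theta$. By induction, each flat class with $z_\kappa>0$ in a large segment gets at least $(1-q\eta)z_\kappa|\kappa|+\nu$ positions.

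In a region of label $\mu$, the size-weighted average of the word labels is at least
\[
(1-\eta)(\mu-\theta/q)+\eta(\mu-2\theta)\ge\mu-2\theta/q .
\]
Words are nested at most $q$ deep. So the average label of the positions in any cell of a word is at most $2\theta$ below the label of that cell. For a cell tiled by words in a region, it is at most $4\theta$ below the label of the region. Give each position the allowance ``label plus $9\theta$''. Then every cell has mean allowance at least $5\theta$ above any label used for it in (a) or (b).

\emph{Step 2: jobs.} In large segments, multiply $x$ and $y$ by $1-q\eta$. Send the removed fraction of each job to a \emph{pool} belonging to that segment, at unit cost
\[
2K\sum_{R<r\le h}\phi_i(2K\theta r).
\]
This is at most $2K$ times the job's coefficient in $\Psi'$ for any class of the segment. So the assignment cost grows by a factor at most $1+2Kq\eta\le1+\eps$. By Theorem \ref{thm:flow}, there is an integral assignment of no greater cost in which each place $(\kappa,\tau,j)$ and each pool gets its fractional load, rounded up or down.

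For each $(\kappa,\tau)$, form $\lfloor y_{\kappa\tau}\rfloor$ \emph{full} blocks with the slacks of $\tau$. The remaining jobs, at most one per place, form at most one \emph{partial} block with zero slacks. By Step 1 there are enough positions of class $\kappa$ for these blocks. Small segments are filled exactly by full blocks.

A large segment $C$ has at most $\eta|C|$ pairs $(\kappa,\tau)$, by \eqref{eq:G}. So at most $2q\eta|C|$ of its positions are still empty. Its pool holds between $2q\eta|C|$ and $3q\eta H|C|$ jobs. Make each of these a one-job block with zero slack. Fill the empty positions with them, and put the surplus just before the segment, with grade $\theta$ and allowance $9\theta$. This lengthens the segment by a factor at most $1+\eps$.

By Lemma \ref{lem:types} and \eqref{eq:d}, every block has total variance at most $2HK^2\theta^2$. Also $\E O_B^2\le8HK^2\theta^2$, by \eqref{eq:d} for full blocks and by Doob's inequality for the others. So the blocks form a plan.

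For a partial or pool block, $b^2$, the quantity $2K(R+1)\phi(0)$ and its term in $\Pi$ are $O_\eps(\theta^2)$, with a constant that does not depend on $\eta$ or $D$. A segment has at most $4q\eta H|C|$ such blocks. Fix $\eta$ so small that these quantities total at most $\theta^2|C|$. With Lemma \ref{lem:types} for the full blocks, this gives $\Pi=O(\Pi')$.

\emph{Step 3: tail costs.} Every block has $A(r)\ge\theta r$ as long as $r$ blocks follow it. By \eqref{eq:stretch} with $\gamma=2K$, the tail cost of a pool block is at most its assignment cost plus $2K(R+1)\phi(0)$.

For a full or partial block $B$ of class $\kappa$, put $F_B=\sum_{r=1}^h\phi_B(\hat A_\kappa(r)+2\theta r)$. By Step 2 and Lemmas \ref{lem:linear} and \ref{lem:types}, the sum of all $b(B)^2$, all $F_B$ and the tail costs of the pool blocks is at most $(1+O(\eps))\Psi'+O(\Pi')$.

In every cell within a segment, rotate the children by a uniformly random cyclic shift, carrying their contents along. Say that $(B,r)$ \emph{fails} if case (a) applies and the children taken now wrap around. This has probability at most $2/\Lambda$.

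Suppose $(B,r)$ does not fail. The cells counted in $\Sigma_\kappa(r)$ then lie within $(1+\eps)(r+2w_t)\le(1+3\eps)r$ positions after $B$. By Step 1, $A(\lceil(1+3\eps)r\rceil)\ge\hat A_\kappa(r)+2\theta r$ whenever that many blocks follow $B$. Apply \eqref{eq:stretch} with $\gamma=1+3\eps$ to $f(x)=\phi_B(A(\lceil x\rceil))$, set to zero beyond the last block. The tail cost of $B$ is at most
\[
(1+3\eps)\Big[\phi_B(0)+F_B+\sum_{r\le h:\ (B,r)\text{ fails}}\phi_B(\theta r)\Big].
\]
By \eqref{eq:stretch} with $\gamma=2K$, the last sum has expectation at most $(4K/\Lambda)(\phi_B(0)+F_B)=\eps(\phi_B(0)+F_B)$. Each failure depends on the shift of just one cell. Choosing the best shift for each cell separately therefore achieves the expected total deterministically.
\end{proof}

\section{Scheduling Problem}\label{sec:sch}

\subsection{Appointment times for a plan}

The value $\Psi$ treats each overflow as if it met no other and were absorbed at a deterministic rate. A little extra slack makes this nearly true.

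\begin{prop}\label{prop:schedule}
Given a plan and a closing block, one can compute in polynomial time appointment times for their order with cost at most $(1+O(\eps))(c(B_0)+H\Psi)+O(\eps^{-5})H\Pi$.
\end{prop}

\begin{proof}
Let $p_k=H\theta_k$ and $\Omega^2=\sum_{k\ge1}\E O_{B_k}^2\le\Psi/\Gamma$. For $k\ge1$, spread the extra slack
\[
H(u_k-a(B_k))_++\E O_{B_k}+p_k
\]
evenly over the jobs of $B_k$. The squares of the additions total $O(H\Pi+\Omega^2)$. By Lemma \ref{lem:restart}(i) and (iii), the idle cost exceeds that of the original blocks run alone by at most $O(\eps)H\Psi+O(\eps^{-5})H\Pi$. It remains to bound the delays.

Let $O_k\le O_{B_k}$ be the overflow of block $k$ with its new slacks, and let $\xi_k=\sum_{i\in B_k}Y_i$. The old slacks sum to $\E J_{B_k}-\E O_{B_k}$, so the new ones sum to at least $Hu_k+p_k$. Both $O_k$ and $\xi_k$ have second moment at most $\eps^2p_k^2$.

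Let $Z_k$ be the actual delay at the start of block $k$, and put $U^2=\sum_{k\ge0}\E Z_k^2$. For $0\le r<k$, let $T_k(r)$ be the idle time in the $r$ blocks after block $k$, started empty. By Lemma \ref{lem:restart}(ii), $Z_j=\sum_{k>j}Z_{kj}$ with $Z_{kj}=(O_k-T_k(k-j-1))_+$. The terms from blocks served before block $k$ sum to the effect of the incoming delay $Z_k$, which is at most $Z_k$. As $Z_k$ is independent of $Z_{kj}$,
\begin{equation}\label{eq:Z}
\E Z_j^2\le\sum_{k>j}\big(\E Z_{kj}^2+2\,\E Z_k\,\E Z_{kj}\big).
\end{equation}

\emph{Step 1: absorption.} We claim that, for every $x>0$,
\begin{equation}\label{eq:count}
\E\,\#\{0\le r<k:T_k(r)<x\}\le r_0+2,\qquad r_0=\#\{0\le r<k:HA_k(r)<x\}.
\end{equation}
Put $\Delta_r=\sum_{l=1}^r(\xi_{k-l}-p_{k-l})$, with $\xi_j=0$ and $p_j=p_1$ for $j\le0$. Then $T_k(r)\ge HA_k(r)-\Delta_r$, and $T_k$ is nondecreasing. So the count is at most the first $r\ge r_0$ with $\Delta_r\le0$.

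Let $\Phi_r=\mathbf 1\{\Delta_r>0\}(1+\Delta_r/p_{k-r-1})$. The $p_j$ do not decrease along the service order. So on $\{\Delta_r>0\}$ we have $\Phi_{r+1}\le\Phi_r-1+(\xi_{k-r-1})_+/p_{k-r-1}$, a drift of at most $-(1-\eps)$. The inequality $(y-p)_+\le y^2/(4p)$ gives $\E\Phi_{r_0}\le1+\eps^2$. By optional stopping, the expected time beyond $r_0$ is at most $(1+\eps^2)/(1-\eps)\le2$. This proves \eqref{eq:count}.

Integrate \eqref{eq:count} against $2(O_k-x)_+\,dx$ and against $\mathbf 1\{x<O_k\}\,dx$. Using the independence of $O_k$ and $T_k$, and $HA_k(r)\ge rp_k$, we get
\[
\beta\sum_j\E Z_{kj}^2\le\sum_{r=1}^{k-1}\phi_{B_k}(A_k(r))+3\beta\E O_k^2,\qquad
\sum_j\E Z_{kj}\le3\E O_k+\frac{\E O_k^2}{2p_k}\le4(\E O_k^2)^{1/2}.
\]
Let $F\le\Psi$ be the total tail cost. Summing \eqref{eq:Z} gives $\beta U^2\le F+3\beta\Omega^2+8\beta U\Omega$. Since $\Omega^2\le\eps^2\Psi$,
\begin{equation}\label{eq:Ubound}
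\beta U^2\le F+O(\eps)\Psi,\qquad \E Z_0^2\le\Omega^2+2U\Omega=O(\eps)\Psi .
\end{equation}

\emph{Step 2: a delay rarely survives a whole block.} Fix $k\ge1$ and put $P_j=p_k+\dots+p_j$ for $j\ge k$. By \eqref{eq:lindley}, $Z_{k-1}\le O_k+Z_k\mathbf 1_{\mathcal E}$, where $\mathcal E$ is the event that $O_{j+1}+\xi_k+\dots+\xi_j>P_j$ for some $k\le j<N$. Since $p_j\le p_k$, we have $\sum_{j\ge k}p_j^2/P_j^2\le2$. Chebyshev's inequality and Theorem \ref{thm:hr}, each at the levels $P_j/2$, give $\PP(\mathcal E)\le16\eps^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
\Big(\sum_{k\ge0}(\E Z_k)^2\Big)^{1/2}\le\Omega+4\eps U=O(\eps)\sqrt\Psi .
\end{equation}

\emph{Step 3.} The delay after a job of $B_k$ is at most $Z_k$ plus the delay after it in the original block run alone. These two terms are independent. So the delay cost exceeds that of the original blocks run alone by at most
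\[
\beta\sum_{k\ge0}\Big[|B_k|\,\E Z_k^2+2\,\E Z_k\sqrt{|B_k|\,c(B_k)}\Big].
\]
By \eqref{eq:Ubound} and \eqref{eq:mean}, this is at most $HF+O(\eps)(c(B_0)+H\Psi)$. Since $\sum_{k\ge1}c(B_k)+HF\le H\Psi$, the result follows.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enumerate the last job, the block size $H$, and the ordered jobs of $B_0$. Enumerate the slacks of $B_0$ as multiples of a power of two within a factor two of $\eps\sqrt S/H^2$, with absolute value $O(\sqrt{nS})$. By \eqref{eq:d}, this range covers the closing block of Proposition \ref{prop:cut}, and rounding its slacks changes its cost by $O(\eps)\OPT$.

For each of these $n^{O_\eps(1)}$ choices, solve the linear program for every guess of Section \ref{sec:lp}. If no job is left outside $B_0$, take $\LP=0$. Keep the feasible outcome that minimizes $c(B_0)+H\cdot\LP$. By Propositions \ref{prop:cut} and \ref{prop:lp}, this minimum is at most $(1+O(\eps))\OPT$.

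Propositions \ref{prop:round} and \ref{prop:schedule} turn it into an order and appointment times of cost at most
\[
(1+O(\eps))\big(c(B_0)+H\Psi'\big)+O(\eps^{-5})H\Pi'\le(1+O(\eps))\big(c(B_0)+H\cdot\LP\big).
\]
Every step takes polynomial time in exact rational arithmetic. Choosing $\eps$ small in terms of $\alpha$, $\beta$ and $\delta$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

For the $l_2$-type objective, non-indexability does not prevent efficient near-optimal sequencing. Any fixed accuracy is attainable in polynomial time for all explicitly given independent durations of finite support. The constants are of tower type in $1/\delta$, so this is a statement about complexity and not yet a practical method.

The proof does not cover the $l_1$-type objective. In particular, Proposition \ref{prop:sort} rests on the maximal inequality, which holds for sums of squares and fails for sums of absolute values. Nor does it settle whether exponential durations are indexable, a question raised in \cite{JJ}.

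\appendix
\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Lemma \ref{lem:restart}.}
Compare \eqref{eq:lindley} started with delay $z$ and started empty. By induction, once the second system has accumulated idle time $T$, the first has accumulated $(T-z)_+$, and its delay is larger by $(z-T)_+$.

(i) The first two claims follow from this comparison. They give $\sum_{i\in P}((I_i^0)^2-I_i^2)\le2Z_P\max_{i\in P}I_i^0$. By Cauchy--Schwarz, $\|I^0\|^2-\|I\|^2\le2(\sum_P\E Z_P^2)^{1/2}\|I^0\|$, which implies the third claim.

(ii) The systems started empty just before $P$ and just after $P$ differ by $O_P$ at the end of $P$. So they differ by $(O_P-T_{P,l})_+$ after job $l$. These differences telescope over the earlier pieces. The variables $O_P$ and $T_{P,l}$ depend on disjoint sets of jobs.

(iii) Cut $B$ at every $\eps^{-2}$th job, with an offset for which $\sum_P\E Z_P^2\le\eps^2c(B)$. The new idle times are at most those of the pieces run alone with the new slacks. Within a piece, the added slacks change each idle time by at most their sum. By (i), the new value of $\|I\|$ is at most
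\[
\|I\|+2\eps\sqrt{c(B)}+\eps^{-2}\Big(\sum_i\pi_i^2\Big)^{1/2}.
\]
Square this, using $\|I\|^2\le c(B)$ and $(x+y)^2\le(1+\eps)x^2+(1+1/\eps)y^2$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:linear}.}
Scale so that $\theta=1$. Let $Y_*$ be the $Y_i$ of largest absolute value in $B$. Let $Y'$ be the second largest absolute value, or zero if $|B|=1$. The overflow is $1$-Lipschitz in each $Y_i-e_i$, and it equals $(Y_*)_+$ if all slacks and all other $Y_i$ vanish. Hence $|O_B-(Y_*)_+|\le\zeta:=2HY'+2H^2$. For $x\ge0$ this gives
\begin{align*}
(O_B-Hx-Hr)_+&\le(Y_*-Hx)_++(\zeta-Hr)_+,\\
(Y_*-Hx-Hr)_+&\le(O_B-Hx)_++(\zeta-Hr)_+ .
\end{align*}
Every other job has $(Y_i-Hx-Hr)_+\le(\zeta-Hr)_+$.

By independence and Chebyshev's inequality, $\PP(Y'>y)\le(2H^3)^2/y^4$. So $\E(\zeta-Hr)_+^2=O_\eps(r^{-2})$. Square the inequalities as in the previous proof, take expectations and sum over $r>R$. The additive error is $O_\eps(1/R)$, which is at most one for large $R$. \qed

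\medskip
\noindent\textbf{Proof of Lemma \ref{lem:types}.}
Scale so that $\theta=1$, and let $1/\upsilon$ be an integer. Divide $[-1/\upsilon,1/\upsilon)$ into intervals of length $\upsilon^2$. The type of a job records the probability that $Y$ lies in each interval, rounded down to a multiple of $\upsilon^6$. It also records $\E(Y)_+^2$ and $\E(-Y)_+^2$, rounded down to multiples of $\upsilon$. Constants in $O_\eps(\cdot)$ below do not depend on $\upsilon$.

All delays and idle times of a block, and also $J_B$, are positively homogeneous functions of the vector $(Y_i-e_i)_i$ and are $1$-Lipschitz in each coordinate. Take one of the quantities $a$, $b^2$ and $\phi(x)$ with $x\le KR$. Write it as $\E f(Y_j)$ by averaging over all jobs except $j$. Those jobs have bounded second moments and all slacks are bounded. Comparing with the vector whose only nonzero entry is $y$ in place $j$ gives
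\[
f(y)=c_+(y)_+^2+c_-(-y)_+^2+f_0(y),
\]
where $c_\pm=O_\eps(1)$, $|f_0(y)|=O_\eps(1+|y|)$ and $|f_0(y)-f_0(y')|=O_\eps(1+|y|+|y'|)\,|y-y'|$.

Replace job $j$ by one of the same type. The quadratic terms change by $O_\eps(\upsilon)$. The part of $\E f_0(Y_j)$ from outside the intervals is $O_\eps(\upsilon)$, by the variance bound. On each interval $f_0$ varies by $O_\eps(\upsilon)$, and the rounding of the probabilities contributes $O_\eps(\upsilon^2)$. Changing one slack by $\upsilon$ also changes the quantity by $O_\eps(\upsilon)$. At most $4H$ such steps turn one block into the other, so a small enough $\upsilon$ suffices. \qed

\section{Useful Theorems}

\begin{thm}[Hardy--Littlewood \cite{HL}]\label{thm:hl}
For every nonnegative sequence $(a_k)_{k\in\mathbb Z}$,
\[
\sum_k\Big(\sup_{r\ge1}\frac{a_{k-1}+\dots+a_{k-r}}{r}\Big)^2\le4\sum_ka_k^2 .
\]
\end{thm}

\begin{thm}[Doob; H\'ajek--R\'enyi \cite{HR}]\label{thm:hr}
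Let $\xi_1,\dots,\xi_m$ be independent with mean zero and finite variance, and let $0<x_1\le\dots\le x_m$. Then
\[
\E\max_j(\xi_1+\dots+\xi_j)^2\le4\sum_j\Var\xi_j,\qquad
\PP\big(\exists j:\ |\xi_1+\dots+\xi_j|\ge x_j\big)\le\sum_j\frac{\Var\xi_j}{x_j^2}.
\]
\end{thm}

\begin{thm}[Integrality of bipartite assignment; see \cite{Sch}]\label{thm:flow}
Given a rational fractional assignment of jobs to bins with rational linear costs, one can find in polynomial time an integral assignment of no greater cost. It uses only job--bin pairs used by the fractional assignment, and the load of each bin is its fractional load rounded up or down.
\end{thm}

\end{document}
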